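# The Exact Price of Constraint Independence in Optimal Subsampling for Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax regression with $K+1$ categories is identified by a constraint $\sum_k w_k\beta_k=0$, and the A-optimal subsampling probabilities depend on $w$. We determine how much the asymptotic mean squared error of the inverse probability weighted estimator must increase when one set of probabilities has to serve many constraints. For the constraints with condition number at most $a$, the worst-case factor is exactly

$$\max_{r\in\{1,\dots,K\}}\frac{r(a^2+r-1)}{(a+r-1)^2}.$$

The upper bound holds for every data set. With at least $2K+1$ covariates, it is approached by data sets that the model fits exactly. For the baseline constraints alone, the worst-case factor is $\sqrt K/4+1/2+O(K^{-1/2})$, and the A-optimal probabilities for the summation constraint achieve it up to $O(K^{-1/2})$.

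## Introduction

The coefficients of a softmax regression are defined only after a constraint is chosen, and a subsample may be analyzed under a constraint that the sampler did not anticipate. Yao, Zou and Wang [2023] showed that the baseline and summation constraints give different optimal subsampling probabilities. They removed this dependence by optimizing prediction error. That leaves open whether any single set of probabilities estimates the *coefficients* well under many constraints. This paper aims to

- find the worst-case loss of the existing probabilities when the constraint changes;
- find the exact worst-case loss of the best possible probabilities over all constraints of bounded condition number;
- show that the summation constraint gives nearly the best worst-case guarantee when the baseline is unknown.

Losses refer to first-order asymptotic mean squared errors, with probabilities evaluated at the full data estimator. Constraints apply the same weights to every covariate.

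Compromises between criteria have been studied in surveys [Chatterjee, 1967; Kish, 1976], in experimental design [Dette, 1997] and in two-phase sampling [Wang, Wang and Miao, 2023]. Imberg et al. [2023] construct subsampling criteria that are invariant to reparameterization. The closest data-free bounds that we know come from two classical tools. Kantorovich's inequality bounds our price by $(1+a)^2/(4a)$. The change of density of Lewis [1978], a relative of the theorem of Kiefer and Wolfowitz [1960], leads to the bound $K$. For $K\ge2$ and $a>1$, the exact price is strictly below both, unless $a$ is an integer smaller than $K$. At $a=4K$, both bounds are asymptotic to $K$ and the price is asymptotic to $16K/25$.

## Softmax Regression

- The data are $\{x_i,y_i\}_{i=1}^N$, where $x_i\in\mathbb R^d$ and $y_i$ is one of the unit vectors $e_0,\dots,e_K$. The model is
$$p_k(x,\beta)=\frac{\exp(x^{\mathrm T}\beta_k)}{\sum_{l=0}^K\exp(x^{\mathrm T}\beta_l)}.$$
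- We assume that the $x_i$ are nonzero and span $\mathbb R^d$, and that the maximum likelihood estimator $\hat\beta_{\rm full}$ exists. A data set is *exactly fitted* if, at every covariate value, the observed category frequencies equal the fitted probabilities.
- A *constraint* is $\sum_k w_k\beta_k=0$, where $w\in\mathbb R^{K+1}$ and $\mathbf 1^{\mathrm T}w=1$. Baseline $b$ corresponds to $w=e_b$, and the summation constraint to $w=\mathbf 1/(K+1)$.
- Let $\mathcal H=\{u\in\mathbb R^{K+1}:\mathbf 1^{\mathrm T}u=0\}$. Passing from the summation constraint to $w$ maps the coefficient vector $u\in\mathcal H$ of each covariate to $u-\mathbf 1w^{\mathrm T}u$. Its squared length is $u^{\mathrm T}L_wu$, where, as an operator on $\mathcal H$,
$$L_w=I+(K+1)\tilde w\tilde w^{\mathrm T},\qquad \tilde w=w-\mathbf 1/(K+1).$$
- The largest eigenvalue of $L_w$ is $(K+1)\|w\|^2$, and the others equal one. We therefore define
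$$\operatorname{cond}(w)=\sqrt{K+1}\,\|w\|,\qquad \mathcal W_a=\{w:\mathbf 1^{\mathrm T}w=1,\ \operatorname{cond}(w)\le a\}.$$
The summation constraint has condition number $1$, and every baseline has $\sqrt{K+1}$. All nonnegative weights belong to $\mathcal W_{\sqrt{K+1}}$.

## Optimal Subsampling under a General Constraint

Draw $n$ observations with replacement, using positive probabilities $\pi_i$, and maximize the inverse probability weighted log-likelihood. Let $p_i$ be the vector of fitted probabilities for observation $i$, and put

$$s_i=y_i-p_i,\qquad \phi(p)=\operatorname{diag}(p)-pp^{\mathrm T},\qquad M_N=\frac1N\sum_i\phi(p_i)\otimes x_ix_i^{\mathrm T}.$$

Arrange $M_N^+(s_i\otimes x_i)$ as a $(K+1)\times d$ matrix $U_i$, with one row per category. It is nonzero and its columns lie in $\mathcal H$.

Under the regularity conditions of Yao and Wang [2019], Theorem 1 of Yao, Zou and Wang [2023] gives the asymptotic covariance of $\sqrt n(\hat\beta_{\rm sub}-\hat\beta_{\rm full})$ under the summation constraint. It is $N^{-2}\sum_i\{M_N^+(s_i\otimes x_i)\}^{\otimes2}/\pi_i$.

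- Under constraint $w$, the asymptotic mean squared error, scaled by $n$, is therefore $\operatorname{tr}\{L_wV(\pi)\}$, where
$$V(\pi)=\frac1{N^2}\sum_i\frac{U_iU_i^{\mathrm T}}{\pi_i}.$$
- For positive definite $L$, the Cauchy–Schwarz inequality gives
$$\rho(L):=\inf_\pi\operatorname{tr}\{LV(\pi)\}=\Big[\frac1N\sum_i\{\operatorname{tr}(U_i^{\mathrm T}LU_i)\}^{1/2}\Big]^2.\tag{1}$$
The unique minimizer is proportional to the summands. Write $\pi^w$ for the minimizer when $L=L_w$, and $\pi^{\rm s}$ when $L=I$.
- The *loss* of $\pi$ under $w$, and the *price* of a family $\mathcal W$, are
$$\Lambda(\pi,w)=\frac{\operatorname{tr}\{L_wV(\pi)\}}{\rho(L_w)},\qquad P(\mathcal W)=\inf_\pi\sup_{w\in\mathcal W}\Lambda(\pi,w).\tag{2}$$
The loss is the factor by which $n$ must grow to match the accuracy of $\pi^w$.

Replicating a data set does not change the prices or the losses of the rules considered below. All our examples therefore exist with arbitrarily large $N$.

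Let $\pi^{\rm P}$ denote the prediction-optimal probabilities of Yao, Zou and Wang [2023], and let $\kappa(a)=(1+a)^2/(4a)$.

**Theorem 1.** *Let $K\ge2$, and take suprema over all data sets with $K+1$ categories.*

*(a) For distinct baselines $b$ and $b'$, $\sup\Lambda(\pi^{e_{b'}},e_b)=(K+3)/4$.*

*(b) For every constraint $w$, $\sup\Lambda(\pi^{\rm s},w)=\kappa\{\operatorname{cond}(w)\}$.*

*(c) For every constraint $w$, $\sup\Lambda(\pi^{\rm P},w)=\infty$. The same holds for the two L-optimal rules of Yao, Zou and Wang [2023].*

*The suprema are approached by exactly fitted data sets, with $d=K+3$ in (a) and (b), and $d=1$ in (c).*

Thus $\pi^{\rm P}$, although invariant, carries no guarantee for the coefficients. This does not affect its optimality for prediction.

## The Price of Model Constraints Independence

Define

$$f_a(r)=\frac{r(a^2+r-1)}{(a+r-1)^2},\qquad \Gamma(K,a)=\max_{r\in\{1,\dots,K\}}f_a(r).$$

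**Theorem 2.** *Let $K\ge1$ and $1\le a<\infty$.*

*(a) For every data set there are probabilities $\pi$ with $\Lambda(\pi,w)\le\Gamma(K,a)$ for all $w\in\mathcal W_a$.*

*(b) For each $d\ge2K+1$, the supremum of $P(\mathcal W_a)$ over exactly fitted data sets with an intercept equals $\Gamma(K,a)$.*

*(c) For every data set there are probabilities with $\Lambda(\pi,w)\le K$ for all constraints $w$. For $d\ge2K+1$, the constant $K$ cannot be lowered.*

Direct expansion gives

$$f_a(r)=\kappa(a)-\frac{(a-1)^2}{4a}\Big(\frac{a-r+1}{a+r-1}\Big)^2.\tag{3}$$

- If $a\le K-\tfrac12$, take $r-1\le K-1$ to be an integer nearest to $a$. This gives
$$\kappa(a)-\frac1{64a}\le\Gamma(K,a)\le\kappa(a).\tag{4}$$
- If $a\ge K-1$, then $\Gamma(K,a)=f_a(K)$, which tends to $K$ as $a\to\infty$.

The baselines alone account for almost the whole price of $\mathcal W_{\sqrt{K+1}}$.

**Theorem 3.** *Let $\mathcal B=\{e_0,\dots,e_K\}$. Taking the supremum over all data sets with $K+1$ categories,*

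$$\Gamma(K+1,\sqrt K)\le\sup P(\mathcal B)\le\Gamma(K,\sqrt{K+1}).$$

*The lower bound is approached with $d=2$, and by exactly fitted data sets with $d=2K+2$. Both bounds equal $\sqrt K/4+1/2+O(K^{-1/2})$. The worst-case loss of $\pi^{\rm s}$ over $\mathcal B$ exceeds $\sup P(\mathcal B)$ by at most $9/(64\sqrt K)$.*

The upper bound in Theorem 2 uses only a convexity property, so it extends to other sampling schemes and estimators.

**Theorem 4.** *Let $\Pi$ be a convex set of designs, and let $V(\pi)$ be a positive semidefinite operator on $\mathcal H$ for each $\pi\in\Pi$. Suppose that $\inf_\pi\operatorname{tr}V(\pi)>0$ and that $\operatorname{tr}\{X^{\mathrm T}V(\pi)X\}$ is jointly convex in $(X,\pi)$, where $X$ ranges over operators on $\mathcal H$. Define $\rho$, $\Lambda$ and $P$ using infima over $\Pi$. Then $P(\mathcal W_a)\le\Gamma(K,a)$ for $1\le a<\infty$.*

- The theorem covers the weighted estimator under caps such as $\pi_i\le1/n$, because $\sum_i\|X^{\mathrm T}U_i\|_F^2/\pi_i$ is jointly convex.
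- It also covers the conditional likelihood estimator of Han et al. [2020] and Wang and Kim [2022], when $\mathbb E(xx^{\mathrm T})$ is finite and nonsingular. Let $\Pi$ consist of the acceptance functions $\pi(x,k)\in(0,1]$ with a given mean, and put $q_k=\pi(x,k)p_k(x,\beta)$. By Theorem 4.1 of Han et al. [2020], the asymptotic covariance on $\mathcal H\otimes\mathbb R^d$ is the inverse of
$$\mathcal I(\pi)=\mathbb E\big[\{\operatorname{diag}(q)-qq^{\mathrm T}/\mathbf 1^{\mathrm T}q\}\otimes xx^{\mathrm T}\big].$$
This matrix is bounded and concave in $\pi$. Hence
$$\operatorname{tr}\{X^{\mathrm T}V(\pi)X\}=\sup_Z\big[2\operatorname{tr}\{Z^{\mathrm T}(X\otimes I_d)\}-\operatorname{tr}\{Z^{\mathrm T}\mathcal I(\pi)Z\}\big]$$
is jointly convex, and both assumptions hold. We do not claim that the bound is sharp for this estimator.

## Practical Implementation

For a given data set, the best probabilities have a simple form.

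**Proposition 1.** *For a compact family $\mathcal W$ and the weighted estimator,*

$$P(\mathcal W)=\max\Big[\sum_i\Big\{\sum_s\lambda_s(\pi_i^{w_s})^2\Big\}^{1/2}\Big]^2,$$

*where the maximum is over finitely many $w_s\in\mathcal W$ and probability weights $\lambda_s$. At a maximizer, the probabilities proportional to $\{\sum_s\lambda_s(\pi_i^{w_s})^2\}^{1/2}$ attain $P(\mathcal W)$.*

The root mean square form goes back to Chatterjee [1967]. The duality is of the same kind as Theorem 2 of Wang, Wang and Miao [2023]. For baselines it gives the following procedure.

**Algorithm 1. Subsampling for an Unknown Baseline**

**Pilot stage:** Estimate the $U_i$ from a pilot sample. For each $b$, set $\pi_i^{e_b}\propto\{\|U_i\|_F^2+(K+1)\|e_b^{\mathrm T}U_i\|^2\}^{1/2}$.

**Weighting:** Maximize the concave function $\sum_i\{\sum_b\lambda_b(\pi_i^{e_b})^2\}^{1/2}$ over probability vectors $\lambda$.

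**Second stage:** Sample with probabilities proportional to the summands, and fit the weighted likelihood.

By Theorem 3, simply using $\pi^{\rm s}$ gives almost the same worst-case guarantee. We do not analyze the effect of pilot error.

## Numerical Example

The table evaluates the worst-case formulas. The cases $K=6$ and $K=9$ match the category counts of the cover type data and the simulated data in Yao, Zou and Wang [2023].

| $K$ | Wrong baseline | $\pi^{\rm s}$, over baselines | Best possible, over baselines | Best possible, over all constraints |
|---|---|---|---|---|
| 6 | 2.25 | 1.256 | 1.212 to 1.255 | 6 |
| 9 | 3 | 1.370 | 1.333 to 1.369 | 9 |
| 99 | 25.5 | 3.025 | 3.013 to 3.025 | 99 |
| 999 | 250.5 | 8.414 | 8.409 to 8.413 | 999 |

## Appendix: Proofs

### Two lemmas

The first lemma shows that exactly fitted models can produce any finite collection of influence directions. Call a function $h$ on positive semidefinite operators on $\mathcal H$ *admissible* if it is continuous and $h(t^2S)=|t|h(S)$ for all real $t$.

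**Lemma 1.** *Let $u_1,\dots,u_J\in\mathcal H$ be nonzero, and let $d\ge K+1+J$. Given $\eta>0$ and finitely many admissible functions, there are an exactly fitted data set with an intercept and a constant $C>0$ such that each of these functions satisfies*

$$\Big|C\sum_i h(U_iU_i^{\mathrm T})-\sum_jh(u_ju_j^{\mathrm T})\Big|<\eta.$$

*Proof.* By continuity, assume that each $u_j$ has distinct entries.

*Step 1: one direction.* Fix $u=u_j$, and order the categories $k_0,\dots,k_K$ by increasing entries of $u$. Put

$$g_l=e_{k_l}-e_{k_{l-1}},\qquad\delta_l=g_l^{\mathrm T}u>0,\qquad g=e_{k_K}-e_{k_0},\qquad Q=\sum_{l=1}^K\frac{g_lg_l^{\mathrm T}}{\delta_l}.$$

Then $Q$ is positive definite on $\mathcal H$ and $Qu=g$. In electrical terms, $u$ is the potential along a path with resistances $\delta_l$.

For $T>0$, consider the $K+1$ triples $(\omega,p,t)$ given by

$$\Big(\frac4{\delta_lT^2},\ \frac{e_{k_l}+e_{k_{l-1}}}2,\ T\Big),\quad l=1,\dots,K,\qquad\text{and}\qquad\Big(2T,\ \frac{e_{k_0}+e_{k_K}}2,\ \frac1T\Big).$$

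Summing over them gives $Q_T:=\sum\omega t^2\phi(p)=Q+gg^{\mathrm T}/(2T)$. As $T\to\infty$,

$$\sum\omega t\sum_kp_k\,h\{Q_T^{-1}(e_k-p)(e_k-p)^{\mathrm T}Q_T^{-1}\}\longrightarrow h(uu^{\mathrm T}).\tag{5}$$

Indeed, the first $K$ triples contribute $O(1/T)$. For the last, $\omega t=2$ and $e_k-p=\pm g/2$ whenever $p_k>0$.

Fix a large $T$. Perturb every $\omega$ and $p$ to be rational and strictly positive, and recompute $Q_T$. By continuity, the left side of (5) stays as close to $h(uu^{\mathrm T})$ as we wish. Do this for each $j$.

*Step 2: the data set.* Write $x=(1,z,\zeta)$, with $z\in\mathbb R^{d-1-J}$ and $\zeta\in\mathbb R^J$. Choose $\beta_0=0$ and $x^{\mathrm T}\beta_k=z_k$ for $1\le k\le K$.

Each triple belonging to $u_j$ supplies two covariate values, each of weight $\omega/2$. They have $z_k=\log(p_k/p_0)$ for $k\le K$, $\zeta_j=\pm\epsilon t$, and all other entries of $z$ and $\zeta$ zero. Add finitely many values of weight one, with $\zeta=0$ and rational category probabilities, so that the vectors $(1,z)$ span their space.

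If $x$ has weight $\omega_x$, include $N_0\omega_xp_k(x,\beta)$ copies of $(x,e_k)$, where $N_0$ is a common denominator. The score vanishes at $\beta$, so the data set is exactly fitted.

By the symmetry in the sign of $\zeta_j$, the matrix $(N/N_0)M_N$ is block diagonal. Its block for $(1,z)$ does not depend on $\epsilon$, and its block for $\zeta_j$ is $\epsilon^2$ times the $j$th matrix $Q_T$. For an observation from a triple of $u_j$, the $\zeta_j$ column of $(N_0/N)U_i$ is therefore $\pm\epsilon^{-1}tQ_T^{-1}s_i$. All other columns, and all columns for the added observations, stay bounded as $\epsilon\to0$. Hence $(\epsilon/N)\sum_ih(U_iU_i^{\mathrm T})$ converges to the sum over $j$ of the left sides of (5). ∎

The second lemma is the source of the constant $\Gamma$.

**Lemma 2.** *Let $a\ge1$, $\mu_0=0$, and $\mu_1,\dots,\mu_K,\nu_0,\dots,\nu_K\ge0$. Put $\bar\mu=\sum_j\mu_j$ and $\bar\nu=\sum_j\nu_j$. Then*

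$$\Big[\sum_{j=1}^K\mu_j\{\bar\nu+(a^2-1)\nu_j\}^{1/2}\Big]^2\le\Gamma(K,a)\sum_{j=0}^K\nu_j\{\bar\mu+(a-1)\mu_j\}^2.$$

*Proof.* The cases $a=1$ and $\bar\mu\bar\nu=0$ are trivial. Write the inequality as $F^2\le\Gamma D$. The ratio $F^2/D$ is unchanged by rescaling $\mu$ or $\nu$, so it attains its maximum $\Phi$ at a pair of probability vectors. At this pair put

$$A_j=1+(a-1)\mu_j,\qquad b_j=\{1+(a^2-1)\nu_j\}^{1/2},$$

$$\theta=F/D,\qquad c=\theta\sum_j\nu_jA_j,\qquad g=\sum_j\mu_j/b_j.$$

If either vector is a point mass, then $F^2=D$ and $\Phi=1=f_a(1)$. Assume that neither is.

*Step 1: the supports coincide.* Differentiating the homogeneous ratio gives

$$b_j\le c+\theta(a-1)\nu_jA_j\quad(1\le j\le K),\quad\text{with equality if }\mu_j>0,\tag{6}$$

$$g+(a^2-1)\mu_j/b_j\le\theta A_j^2\quad(0\le j\le K),\quad\text{with equality if }\nu_j>0.\tag{7}$$

Sum (7) over $1\le j\le K$. Since $\sum_j\mu_j^2<1$,

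$$(K+a^2-1)g\le\theta\sum_{j=1}^KA_j^2<\theta(K+a^2-1).$$

Thus $g<\theta$, and (7) shows that $\mu_j=0$ forces $\nu_j=0$. In particular, $\nu_0=0$.

Now sum (6). Strict concavity of the square root gives

$$(K+a-1)c\ge\sum_{j=1}^Kb_j>K+a-1.$$

Thus $c>1$, and (6) shows that $\nu_j=0$ forces $\mu_j=0$. Let the common support have size $r$, where $2\le r\le K$. From now on, $j$ ranges over this support.

*Step 2: $b_j=cA_j$.* Put $Z_j=b_j/c$, $S=c^{-2}<1$, $S'=g/\theta<1$ and $\tau=\theta c/(a+1)$. The equalities in (6) and (7) become

$$Z_j-1=\tau A_j(Z_j^2-S),\qquad A_j-1=\tau Z_j(A_j^2-S').\tag{8}$$

Both $A_j$ and $Z_j$ exceed one, so (8) gives $\tau A_j<1/2$ and $\tau Z_j<1/2$. Multiply the first equation by $A_j$ and the second by $Z_j$, and subtract:

$$(Z_j-A_j)\{1-\tau S'(A_j+Z_j)\}=\tau(S'-S)A_j^2.$$

The factor in braces is positive, so every $Z_j-A_j$ has the sign of $S'-S$. Summing the equalities in (6) gives $\sum_jZ_j=r+a-1=\sum_jA_j$. Hence $S'=S$ and $Z_j=A_j$.

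Each $A_j$ is therefore a root of

$$\chi(A)=\tau A^3-(1+\tau S)A+1,$$

which is strictly convex for $A>0$. If all $A_j$ are equal, then $\mu_j=\nu_j=1/r$ and $\Phi=f_a(r)$. Otherwise they take exactly two values $A_-<A_+$, and $\chi'(A_-)<0$.

*Step 3: the value $A_-$ occurs only once.* Any pair of probability vectors, with values $F'$ and $D'$, satisfies

$$2F'\le2\sqrt{\Phi D'}\le\Phi/\theta+\theta D',$$

and our maximizer gives equality. It therefore also maximizes $2F'-\theta D'$. Up to a constant, this objective is a sum over coordinates of

$$G(m,v)=2m(b-c)-v(\theta A^2-g),\qquad A=1+(a-1)m,\quad b=\{1+(a^2-1)v\}^{1/2}.$$

By (6) and (7), each $(\mu_j,\nu_j)$ in the support is a critical point of $G$.

Suppose two indices have $A_j=A_-$. They share the same $(\mu_j,\nu_j)$, and moving them in opposite directions shows that the Hessian of $G$ is negative semidefinite there. At a critical point, this makes the second derivative along every smooth curve nonpositive. But along the curve $b=cA$,

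$$G=\frac c{a-1}\{2(A-1)^2-\tau(A^2-S)^2\},\qquad\frac{d^2G}{dA^2}=-\frac{4c}{a-1}\chi'(A),$$

and the last expression is positive at $A_-$. This is a contradiction.

*Step 4: comparison with $f_a(r)$.* By (8), $\nu_j$ is proportional to $\mu_j/A_j$. Also $c^2\sum_jA_j^2=\sum_jb_j^2=a^2+r-1$. Consequently

$$\Phi=\frac{a^2+r-1}{\sum_jA_j^2}\Big(\sum_j\mu_jA_j\Big)\Big(\sum_j\frac{\mu_j}{A_j}\Big).$$

Let $\bar A=(a+r-1)/r$ be the mean of the $A_j$, and let $\sigma^2=(r-1)(A_+-A_-)^2/r^2$ be their variance. Substituting $\mu_j=(A_j-1)/\{r(\bar A-1)\}$ gives

$$\frac{\Phi}{f_a(r)}=\frac{1+\sigma^2(1-1/A_+)(1-1/A_-)/(\bar A-1)^2}{1+\sigma^2/\bar A^2}.$$

The function $\log(1-1/A)$ is concave and increasing for $A>1$. By Step 3, $(A_++A_-)/2\le\bar A$. Hence $(1-1/A_+)(1-1/A_-)\le(1-1/\bar A)^2$, and $\Phi\le f_a(r)$. ∎

### Proof of Theorem 1

For constraints $w$ and $w'$, put $t_i^2=\operatorname{tr}(U_i^{\mathrm T}L_wU_i)/\operatorname{tr}(U_i^{\mathrm T}L_{w'}U_i)$ with $t_i>0$. By (1),

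$$\Lambda(\pi^{w'},w)=\mathbb Et^2/(\mathbb Et)^2,$$

where the expectation is under $\pi^{w'}$. Let $t_-^2$ and $t_+^2$ be the extreme eigenvalues of $L_{w'}^{-1}L_w$. The inequality $t^2\le(t_-+t_+)t-t_-t_+$ gives Kantorovich's bound

$$\Lambda(\pi^{w'},w)\le\frac{(t_-+t_+)^2}{4t_-t_+}.$$

Equality holds when $t$ takes the values $t_-$ and $t_+$ with odds $t_+:t_-$. To approach this case, apply Lemma 1 to corresponding eigenvectors whose $L_{w'}$-norms are $t_+$ and $t_-$, respectively. Use the admissible functions $\{\operatorname{tr}(L_wS)\}^{1/2}$, $\{\operatorname{tr}(L_{w'}S)\}^{1/2}$ and $\operatorname{tr}(L_wS)/\{\operatorname{tr}(L_{w'}S)\}^{1/2}$, the last set to zero at $S=0$.

For (b), $t_-=1$ and $t_+=\operatorname{cond}(w)$.

For (a), take $b'=0$ and $b=1$, and use coordinates $v_k=u_k-u_0$. The two quadratic forms are $\sum_{k\ge1}v_k^2$ and $v_1^2+\sum_{k\ge2}(v_k-v_1)^2$. The matrix of the second is the identity apart from the block

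$$\begin{pmatrix}K&-\sqrt{K-1}\\-\sqrt{K-1}&1\end{pmatrix}.$$

Thus $t_-t_+=1$ and $t_-^2+t_+^2=K+1$, which gives $(K+3)/4$.

For (c), take an intercept-only model with frequencies $p_0=\delta$ and $p_k=(1-\delta)/K$ for $k\ge1$. An observation in category $k$ has $U_i=\{e_k-\mathbf 1/(K+1)\}/p_k$. If $\pi$ spreads total mass $m_k$ evenly over category $k$, then

$$\operatorname{tr}V(\pi)=\frac K{K+1}\sum_k\frac1{m_k}.$$

In particular, $\rho(L_w)\le\operatorname{cond}(w)^2K(K+1)$.

In this model, $\pi^{\rm P}$ and the summation L-optimal rule are proportional to $\|s_i\|$. The baseline L-optimal rule uses the same norm with coordinate $0$ removed. These norms are at most $\sqrt2$ in category $0$ and at least $1/2$ elsewhere. Hence $m_0=O(\delta)$, and the losses diverge as $\delta\to0$. ∎

### Proof of Theorem 4

*Step 1: duality.* The function $\rho$ is concave, hence continuous on positive definite operators, and $\rho(L_w)\ge\rho(I)>0$. For compact $\mathcal W$, the convex hull $\mathcal K$ of $\{L_w/\rho(L_w):w\in\mathcal W\}$ is therefore compact. The payoff $\operatorname{tr}\{BV(\pi)\}$ is linear in $B$ and convex in $\pi$. The minimax theorem of Fan [1953] gives

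$$P(\mathcal W)=\inf_\pi\max_{B\in\mathcal K}\operatorname{tr}\{BV(\pi)\}=\max_{B\in\mathcal K}\rho(B).\tag{9}$$

Take $\mathcal W=\mathcal W_a$. Every $B\in\mathcal K$ is a finite convex combination

$$B=\sum_s\lambda_s\frac{L_s}{\rho(L_s)},\qquad L_s=I+(a^2-1)v_sv_s^{\mathrm T},\quad\|v_s\|\le1.$$

We must show that $\rho(B)\le\Gamma(K,a)$.

*Step 2: a supporting functional.* This step follows the usual duality of optimal design [Pukelsheim, 1980]. By joint convexity, $X\mapsto\rho(XX^{\mathrm T})$ is convex. It is also nonnegative, even and homogeneous of degree two, so its square root is a seminorm. Choose $Y$ such that $\operatorname{tr}(X^{\mathrm T}Y)\le\rho(XX^{\mathrm T})^{1/2}$ for all $X$, with equality at $X=B^{1/2}$.

Write $Y=RO_0$, with $R$ positive semidefinite and $O_0$ orthogonal. The seminorm is invariant under right multiplication by orthogonal operators. Hence

$$\operatorname{tr}(X^{\mathrm T}R)\le\rho(XX^{\mathrm T})^{1/2}\quad\text{for all }X,\tag{10}$$

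with equality at $X_0=B^{1/2}O_0^{\mathrm T}$. Use an orthonormal basis of $\mathcal H$ in which $R=\operatorname{diag}(\mu_1,\dots,\mu_K)$. Since $X_0X_0^{\mathrm T}=B$,

$$\rho(B)^{1/2}=\sum_j\mu_j(X_0)_{jj}\le\sum_j\mu_jB_{jj}^{1/2}.\tag{11}$$

*Step 3: reduction to coordinate directions.* Put $\bar\mu=\operatorname{tr}R>0$ and $T=\bar\mu I+(a-1)R$. For a unit vector $v$, let $u=Tv/\|Tv\|$ and $\gamma=u^{\mathrm T}v>0$. Let $O$ be the rotation in the plane of $u$ and $v$ with $O^{\mathrm T}v=u$, or the identity if $u=v$. Its symmetric part is at least $\gamma I$.

The operator $X=\{I+(a-1)vv^{\mathrm T}\}O$ satisfies $XX^{\mathrm T}=I+(a^2-1)vv^{\mathrm T}$. Moreover,

$$\operatorname{tr}(X^{\mathrm T}R)=\operatorname{tr}(O^{\mathrm T}R)+(a-1)v^{\mathrm T}Ru\ge\gamma\bar\mu+(a-1)v^{\mathrm T}Ru=\|Tv\|.$$

By (10), $\rho\{I+(a^2-1)vv^{\mathrm T}\}\ge\|Tv\|^2$. Taking $X=I$ in (10) gives $\rho(I)\ge\bar\mu^2$.

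For $\|v\|\le1$, the operator $I+(a^2-1)vv^{\mathrm T}$ is a convex combination of these two cases. Concavity of $\rho$ then gives

$$\rho(L_s)\ge\sum_{j=0}^Kv_{sj}^2\{\bar\mu+(a-1)\mu_j\}^2,\qquad\text{where }v_{s0}^2=1-\|v_s\|^2,\ \mu_0=0.\tag{12}$$

*Step 4: conclusion.* Put $\nu_j=\sum_s\lambda_sv_{sj}^2/\rho(L_s)$ for $0\le j\le K$. Then $B_{jj}=\bar\nu+(a^2-1)\nu_j$ for $j\ge1$, and (12) yields

$$\sum_{j=0}^K\nu_j\{\bar\mu+(a-1)\mu_j\}^2\le1.$$

Now (11) and Lemma 2 give $\rho(B)\le\Gamma(K,a)$. ∎

### Proof of Proposition 1

For $B=\sum_s\lambda_sL_{w_s}/\rho(L_{w_s})$, formula (1) gives

$$N^{-2}\operatorname{tr}(U_i^{\mathrm T}BU_i)=\sum_s\lambda_s(\pi_i^{w_s})^2.$$

The expression for $P(\mathcal W)$ follows from (9).

The maximal loss is continuous in $\pi$ and diverges at the boundary of the simplex, so it has a minimizer $\pi^*$. If $B^*$ is a maximizer in (9), then $\operatorname{tr}\{B^*V(\pi^*)\}\le P(\mathcal W)=\rho(B^*)$. Hence $\pi^*$ is the unique minimizer in (1) for $L=B^*$. ∎

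### Proof of Theorem 2

Part (a) follows from Theorem 4 and Proposition 1.

For (b), take any $w_1,\dots,w_r\in\mathcal W$, and let $\bar L$ be the average of the $L_{w_j}$. A maximum is at least an average, so

$$P(\mathcal W)\ge\frac{\rho(\bar L)}{\max_j\rho(L_{w_j})}.\tag{13}$$

Fix $r\le K$, choose orthonormal $u_1,\dots,u_r\in\mathcal H$, and put

$$w_j=\frac{\mathbf 1}{K+1}+\Big(\frac{a^2-1}{K+1}\Big)^{1/2}u_j\in\mathcal W_a.$$

Then $u_l^{\mathrm T}L_{w_j}u_l$ equals $a^2$ if $l=j$ and $1$ otherwise. Apply Lemma 1 to these vectors. Up to a common factor, $\rho(L_{w_j})$ approaches $(a+r-1)^2$ and $\rho(\bar L)$ approaches $r(a^2+r-1)$. The right side of (13) therefore approaches $f_a(r)$. Maximize over $r$.

For (c), note that $\Gamma(K,a)\le K$. The probabilities from (a) thus satisfy $\operatorname{tr}V(\pi)\le K\rho(I)$ for every $a$, so their entries stay bounded away from zero. Any limit point as $a\to\infty$ has loss at most $K$ under every constraint. Sharpness follows from (b), since $f_a(K)\to K$. ∎

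### Proof of Theorem 3

The upper bound holds because $\mathcal B\subset\mathcal W_{\sqrt{K+1}}$.

For the lower bound, fix $r\le K+1$ and put $u_k=e_k-\mathbf 1/(K+1)$ for $0\le k<r$. Then $u_k^{\mathrm T}L_{e_b}u_k$ equals $K$ if $b=k$ and $1$ otherwise. Apply Lemma 1 and (13) with the baselines $0,\dots,r-1$. As in the previous proof, the resulting bound approaches $f_{\sqrt K}(r)$.

For $d=2$, take $x_i=(1,t_i)$ and two observations in each category. Let $t_i=\pm\epsilon$ in categories $k<r$, and $t_i=0$ in the others. Then $\hat\beta_{\rm full}=0$, and an observation in category $k$ has

$$U_i=(K+1)\Big(e_k-\frac{\mathbf 1}{K+1}\Big)\Big(1,\ \frac{(K+1)t_i}{r\epsilon^2}\Big).$$

As $\epsilon\to0$, the rescaled matrices $\epsilon U_i$ give the same directions $u_k$ with equal weights. Hence (13) has the same limit.

Finally, the worst-case loss of $\pi^{\rm s}$ over $\mathcal B$ is at most $\kappa(\sqrt{K+1})$. This is Theorem 1(b) for $K\ge2$, and the loss is one for $K=1$. By (4) and $\kappa'\le1/4$,

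$$\kappa(\sqrt{K+1})-\Gamma(K+1,\sqrt K)\le\frac1{8\sqrt K}+\frac1{64\sqrt K}=\frac9{64\sqrt K}.$$

Since $\Gamma(K,\sqrt{K+1})\le\kappa(\sqrt{K+1})=\sqrt K/4+1/2+O(K^{-1/2})$, the remaining claims follow. ∎
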